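# Limits of Partial Optimality for Two-Dimensional Shifts with Quadratic Smoothness

Claude

*Autonomous unpublished manuscript*

The (max, +) problem of two-dimensional shifts is considered for two copies of a large random periodic image, with search radius $l$ and a quadratic smoothness term of weight $\lambda\le 1/256$. Suppose that $\lambda l^4$ exceeds a fixed power of the logarithm of the image size. It is proved that, with high probability, strictly improving pixelwise substitutions localize the shift either in every pixel or in none. After a suitable change of the data in a $4\times4$ square they determine no pixel farther than $2\sqrt l$ from it, although all optimal labelings agree outside the square. This covers Kovtun's sufficient condition with arbitrary auxiliary problems and label orderings. The exponent 4 is exact.

## Introduction

Motion estimation is a standard source of (max, +) labeling problems. For one-dimensional shifts and a convex penalty the problem is supermodular and is solved by a minimum cut [1]. For two-dimensional shifts supermodularity is lost. It is then natural to look for the exact answer at least in those parts of the image where the data are good.

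In [2, 3] Kovtun showed how auxiliary supermodular problems exclude non-optimal labels. In [3] the method is applied to two-dimensional shifts with two penalties, the sum of squares and the sum of absolute values. How to choose the auxiliary problem and the label orderings is left open there. Shekhovtsov [4] showed that Kovtun's constructions, dead-end elimination [5], multi-label roof duality [6] and pruning [7] have a common form: each finds a pixelwise substitution of labels that improves every labeling. Polynomial algorithms for the best substitution in large classes are given in [4, 8].

The closest earlier results give two kinds of limits. Shekhovtsov and Hlaváč [9] proved that Kovtun's constructions cannot tighten the linear programming (LP) relaxation. In [4] the search for the best general substitution is shown to be NP-hard. These results leave room for the hope that a good substitution, found and verified at any computational cost, succeeds far from the difficult places of the image.

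This paper shows that for the quadratic penalty the hope fails even on noise-free data. We match a random periodic image of $n$ pixels with itself and assume $l^{-4}(\ln n)^{O(1)}\le\lambda\le1/256$. If one pixel keeps one long false shift, then false shifts are kept all over the search disc in all pixels (theorem 1). A change of the data in eleven pixels forces this outcome away from the change (theorem 2). The effect disappears when $\lambda l^4$ is small. On sufficiently large images it also disappears when squares are replaced by absolute values (theorem 3).

The proof starts from the fact that kept labels are closed under best responses. Sets with this property are known in game theory [10], and a related observation on expansion moves is made in [9]. Growth from a critical seed is an idea from bootstrap percolation [11].

## The basic definitions

The ***vision field*** is the periodic lattice $T=(\mathbb Z/w\mathbb Z)^2$ with $n=w^2$ pixels. Each pixel has four neighbors. The ***label set*** is the set of shifts $L=\{-l,\dots,l\}^2$. Norms and distances are Euclidean unless stated otherwise. The ***quality*** of a labeling $k_T:T\to L$ is

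$$Q(k_T)=\sum_t q_t(k_t)-\lambda\sum_{\{t,t'\}}\|k_t-k_{t'}\|^2,\qquad(1)$$

where $\lambda>0$ and the second sum is over neighboring pixels. The penalty is formula (41) of [3] with a weight.

The image $J$ has independent gray values, uniform on $[0,1]$. It is matched with itself:

$$q_t(x)=-c_t(x),\qquad c_t(x)=|J(t+x)-J(t)|.\qquad(2)$$

The zero shift is thus almost surely the only best label of every pixel. The data are ***altered in*** $Z\subset T$ if the functions $q_t$, $t\in Z$, are replaced by arbitrary ones.

A ***reduction*** starts from the sets $K_t=L$ and makes finitely many steps. A step is a family $p$ of maps $p_t:K_t\to K_t$ such that

$$Q(p(k_T))>Q(k_T)\quad\text{for all }k_T\in\textstyle\prod_tK_t\text{ with }p(k_T)\ne k_T.\qquad(3)$$

After the step, $K_t$ is replaced by the set of fixed points of $p_t$. A pixel ***keeps*** the labels of its final set. It is ***determined*** if it keeps only one label.

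Theorem 1 of [3] gives a step $p(k_T)=k_T\cup k_T^{low}$, the pixelwise maximum with the lowest solution of the auxiliary problem. This holds for every auxiliary problem and every ordering, also when the two coordinates of a shift are placed in two layers. Hence any repeated use of that theorem is a reduction. We put no restriction on how (3) is verified.

A ***relaxed labeling*** consists of probability distributions on the sets $K_t$ and on the sets $K_t\times K_{t'}$ of neighboring pixels, with consistent marginals. Its quality is the sum of the expectations of the terms of (1). A reduction is ***LP-verified*** if each step strictly improves every relaxed labeling that gives positive weight to a label moved by the step.

Auxiliary problems that satisfy the termwise inequality (18) of [3] give LP-verified steps [9]. This includes the two-layer case, because a relaxed labeling induces a two-layer one of the same quality. The strict versions of the other methods named above are also LP-verified [4, 8].

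## A reduction keeps all responses to the labels it keeps

A ***response*** of the pixel $t$ to a point $m\in[-l,l]^2$ is a label maximizing $q_t(x)-4\lambda\|x-m\|^2$ over $x\in L$.

***Lemma* 1.** *A reduction keeps all labels of all optimal labelings. If the neighbors of $t$ keep the labels $x_1,\dots,x_4$, then $t$ keeps every response to $(x_1+\dots+x_4)/4$.*

Proof. The first statement follows from (3). With the neighbors fixed at $x_1,\dots,x_4$, the responses to their mean are exactly the labels of $t$ that maximize (1). Take such a response $x$, and complete $x,x_1,\dots,x_4$ to a labeling by kept labels. A step that removes $x$ changes this labeling only in $t$. It therefore cannot increase the quality, which contradicts (3). ∎

Let $\lambda\le1/256$ and put $r=\lambda^{-1/4}\ge4$, so that $\lambda r^2=r^{-2}$. A label $a$ is ***cheap*** in $t$ if $c_t(a)\le r^{-2}$. A cheap label is a ***trap*** of $t$ if $c_t(x)\ge5r^{-2}$ for all integer points $x$ with $0<\|x-a\|\le3r$. In an unaltered pixel two facts hold.

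- **(F1)** If a cheap label lies within $s$ of $m$, then every response $x$ to $m$ lies within $s+r/2$ of $m$. Indeed, $4\lambda\|x-m\|^2\le\lambda r^2+4\lambda s^2$.
- **(F2)** A trap $a$ is a response to every $m$ within $r$ of $a$. Indeed, $c_t(x)+4\lambda\|x-m\|^2$ is at most $5r^{-2}$ for $x=a$. It is at least $5r^{-2}$ for the other $x$ within $3r$ of $a$, and at least $16r^{-2}$ for the rest.

## The main result

Put $\Lambda=\lceil\ln n\rceil$ and $R=r\Lambda^A$. Here $A$ is an absolute constant. It is not optimized, and the proof works with $A=1400$. We assume

$$\lambda\le1/256,\qquad 20R\le l\le w/10.\qquad(4)$$

For example, let $\lambda=l^{-\alpha}$ with fixed $0<\alpha<4$, and let $w\ge10l$ be polynomial in $l$. Then (4) holds for large $l$, and $R=l^{\alpha/4+o(1)}=o(l)$.

***Theorem* 1.** *Under (4), with probability tending to 1 as $n\to\infty$, the image $J$ has the following property. Let $Z$ be empty or a square of side at most $w/2$. Let the data be altered in $Z$ in any way such that some optimal labeling is zero outside $Z$. Then every reduction satisfies one of two statements:*

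*(i) every pixel outside $Z$ keeps only shifts shorter than $R$;*

*(ii) every pixel at distance at least $2\sqrt l$ from $Z$ keeps a shift within $R$ of every point of the disc $\|x\|\le l$.*

In case (ii) none of these pixels is determined. Moreover, a lower or upper bound obtained there for a coordinate of the shift cuts off at most $R$ of its $2l+1$ values.

***Corollary.*** *Let $J$ be as in theorem 1 and let the data be unaltered. If each step of a reduction leaves the label set of at least one pixel unchanged, then (ii) holds in all pixels.*

Proof. Statement (ii) holds at the start. If it holds before a step, then the unchanged pixel still has a shift of length at least $l-R\ge R$ after the step. So (i) fails and (ii) holds again. ∎

In particular, no pixel can be determined by working in windows smaller than the image, however many windows are used.

The idea of the proof is as follows. Averaging passes a false shift to nearby pixels, but shortens it. A trap, however, may lie farther out than the mean to which it responds. When the neighbors keep many labels, their means reach enough traps to turn this into a steady gain. In a sufficiently large region the gain exceeds the loss at the boundary, and the region grows.

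The next three sections prove theorem 1. In them $n$ is large and $c$ denotes positive absolute constants. We use the numbers

$$e=r\Lambda,\qquad W=40r\Lambda^2,\qquad h_0=32W^2/r^2=51200\Lambda^4,\qquad \xi=20Wh_0.\qquad(5)$$

Note that $2\xi\le r\Lambda^7$.

## Traps in a random image

Call a pixel $u$ ***guided to*** a point $y$ ***with depth*** $d\ge0$ if two conditions hold:

- $u$ has a trap within $r/4$ of $y$;
- for $s=1,\dots,d$ the pixel $u+(s,0)$ has a cheap label within $\frac r2\big((3/2)^s-1\big)$ of $4^sy$.

A ***test*** consists of a pixel $t$ with neighbors $t_1,\dots,t_4$, four points $y_1,\dots,y_4$, a unit vector $v$ and a depth $d$. Put

$$y_{ij}=y_i+20rj\,\omega_i v,\qquad(\omega_1,\dots,\omega_4)=(-2,-1,1,2),\qquad j=1,\dots,\Lambda^2.\qquad(6)$$

Then $\|y_{ij}-y_i\|\le W$, and the mean of $y_{1j},\dots,y_{4j}$ equals the mean of $y_1,\dots,y_4$. The test ***succeeds*** if for some $j$ every $t_i$ is guided to $y_{ij}$ with depth $d$. It is ***admissible*** in either of two cases:

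- $d=0$ and all $\|y_{ij}\|\le l-r$;
- $d\ge1$, all $\|y_{ij}\|$ lie in $[4\xi/5,\,6\xi/5]$, and $4^d\cdot2\xi\le l$.

***Lemma* 2.** *(a) With probability at least $1-n^2\exp(-c\Lambda^2)$, every pixel has a trap within $e/2$ of every point of $[-l,l]^2$.*

*(b) An admissible test fails with probability at most $\exp(-c\Lambda^2)$.*

Proof. Fix a pixel $u$ and the value $J(u)$. Since $w\ge10l$, the shifts used here do not wrap around the image. The numbers $c_u(x)$, $x\neq0$, are therefore independent, and $z\le P(c_u(x)\le z)\le2z$ for $0\le z\le1$.

A disc of radius $z\ge1$ contains at least $z^2/2$ integer points. If it lies in $[-l,l]^2$ and avoids the origin, it contains a cheap label with probability at least

$$1-\exp(-z^2/2r^2).\qquad(7)$$

Now take a disc of radius $r/4$ in $[-l,l]^2$ with center $y$, $\|y\|>13r/4$. It contains at most one trap, so it contains one with probability at least

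$$\frac{r^2}{32}\cdot r^{-2}\,(1-10r^{-2})^{49r^2}\ge c.\qquad(8)$$

This event depends only on the shifts within $13r/4$ of $y$.

(a) For $y\in L$ the part of $[-l,l]^2$ within $e/4$ of $y$ contains $c\Lambda^2$ disjoint discs of radius $4r$ that avoid the origin. By (8), the probability that none contains a trap is at most $\exp(-c\Lambda^2)$. Sum over $u$ and $y$, and note that every point of the square is within 1 of $L$.

(b) Let $B_{ij}$ be the disc of radius $4r$ about $y_{ij}$. By (6), any disc of radius at most $4r$ meets at most one $B_{ij}$ for each $i$. Also, for $i\ne i'$ the discs $B_{ij}$ and $B_{i'j}$ meet for at most one $j$.

Discard the at most ten indices $j$ whose discs meet each other or the unit disc about the origin. Each remaining index conflicts with at most 16 others. So we can select $c\Lambda^2$ indices with all their discs disjoint.

Fix $J$ in the pixels $t_i+(s,0)$, $0\le s\le d$. The trap condition for $(i,j)$ then depends only on $J$ in $t+B_{ij}$. The condition of level $s$ depends only on $J$ in $t+4^sB_{ij}$.

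For the selected indices these sets are disjoint and avoid the fixed pixels. For $d=0$ this holds by the selection. For $d\ge1$ all $B_{ij}$ lie in the annulus $3\xi/4\le\|x\|\le5\xi/4$. Its dilations by $1,4,\dots,4^d$ are disjoint and lie in the disc of radius $l$, while the fixed pixels are within $d+1\le\Lambda+1<3\xi/4$ of $t$.

Hence all the conditions are independent. The product of the bounds (7) over all levels $s\ge1$ converges to a positive constant. Together with (8), this shows that the selected indices succeed independently, each with probability at least $c$. ∎

Each test used in lemmas 4 and 5 is determined, without reference to $J$, by a pixel, two labels and at most four integers between $0$ and $n$. There are at most $n^8$ such tests. So with probability tending to 1, statement (a) holds and all admissible ones among these tests succeed.

From now on we fix such an image, and an alteration and a reduction as in theorem 1. By lemma 1 every pixel outside $Z$ keeps $0$. By (a) and (F1),

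$$\text{in an unaltered pixel every response to }m\text{ lies within }e\text{ of }m.\qquad(9)$$

## From one long shift to a disc of shifts

***Lemma* 3.** *Let $t_0\notin Z$ keep $b$. Let $\Gamma$ be a set of walks of length $N$ from $u\notin Z$ to $t_0$. Suppose that every non-final pixel of these walks lies outside $Z$ together with its neighbors. Then $u$ keeps a label within $Ne$ of $|\Gamma|\,4^{-N}b$.*

Proof. For empty $\Gamma$ take the label $0$, and for nonempty $\Gamma$ with $N=0$ take $b$. Otherwise split $\Gamma$ by the first step and apply induction to the four neighbors of $u$. The mean of the four labels obtained is within $(N-1)e$ of $|\Gamma|4^{-N}b$. Lemma 1 and (9) finish the proof. ∎

Let $N\equiv z_1+z_2\pmod 2$ and $|z_1\pm z_2|\le3\sqrt N$. For large $N$, the number of lattice walks of length $N$ with displacement $(z_1,z_2)$ is

$$\binom N{(N+z_1+z_2)/2}\binom N{(N+z_1-z_2)/2}\ge c\,4^N/N.\qquad(10)$$

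Let $\theta$ be the unit vector in the direction of some nonzero label. ***The ray*** is $\{\beta\theta:\beta\ge0\}$. Put $o=\xi\theta$ and $H=\lfloor8(l-\xi-r)/r\rfloor$. The ***height*** $h_t$ is the largest integer $h\le H$ such that $t$ keeps all its traps within $hr/8$ of $o$.

***Lemma* 4.** *Let $S\ge\Lambda^5$ be an integer, and let $t_0$ be farther than $2S^2$ from $Z$. Suppose that $t_0$ keeps a label $b$ within $e$ of the ray, with $\|b\|\ge rS^{13}$. Then all pixels within $S$ of $t_0$ have height at least $h_0$.*

Proof. All pixels used below are within $2S^2$ of $t_0$, and so lie outside $Z$.

*Rough approximation of the ray.* Let $u$ be within $2S$ of $t_0$. Choose $N\in\{S^2,S^2+1\}$ of the appropriate parity. By (10), the number $|\Gamma|4^{-N}$ in lemma 3 can be any multiple of $4^{-N}$ between $0$ and $c/N$. Also $4^{-N}\|b\|\le1$. Thus $u$ keeps a label within $(N+2)e\le E:=2S^2e$ of every point of the ray of norm at most $crS^{11}$.

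Let $d$ be the least integer with $2r(3/2)^{d+1}\ge E$. Then $d\ge1$ and $(3/2)^{d+1}\le E/r$. Since $4<(3/2)^4$ and $\Lambda\le S^{1/5}$,

$$4^{d+1}\cdot2\xi\le(2S^2\Lambda)^4\,r\Lambda^7\le16\,rS^{10.2}\le crS^{11}\le l.\qquad(11)$$

In particular $d+1\le\Lambda$.

*Precise approximation.* Let $u$ be within $2S-\Lambda$ of $t_0$. Suppose that it is guided with depth $d$ to a point $y$ of the ray, $\|y\|\le2\xi$. We claim that $u$ keeps a label within $r/4$ of $y$.

Put $\delta_s=2r(3/2)^s$. By (11), the pixel $u+(d+1,0)$ keeps a label within $\delta_{d+1}$ of $4^{d+1}y$. Suppose that $1\le s\le d$ and that $u+(s+1,0)$ keeps a label within $\delta_{s+1}$ of $4^{s+1}y$. Give the label $0$ to the other three neighbors of $u+(s,0)$. The mean is within $\delta_{s+1}/4$ of $4^sy$. By (F1), the distance from a response to $4^sy$ is at most

$$\frac{\delta_{s+1}}4+\Big(\frac{\delta_{s+1}}4+\frac r2\big((3/2)^s-1\big)+\frac r2\Big)=\delta_s.$$

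By induction, $u+(1,0)$ keeps a label within $3r$ of $4y$. A quarter of this label is within $r$ of the trap of $u$ near $y$. That trap is kept by (F2), which proves the claim.

*Widening.* For $\nu=1,\dots,h_0$ consider the rectangle

$$P_\nu=\{o+\alpha\theta+\beta\theta^\perp:\ |\alpha|\le2W(2h_0-\nu),\ |\beta|\le\nu r/4\}.$$

We show by induction that every pixel $t$ within $2S-\Lambda-\nu$ of $t_0$ keeps all its traps $a\in P_\nu$.

For $\nu=1$ let $y$ be the projection of $a$ on the ray. Use the test with all $y_i=y$, $v=\theta$ and depth $d$. Its points lie on the ray within $4Wh_0=\xi/5$ of $o$, so it is admissible by (11). By the claim, for some $j$ each $t_i$ keeps a label within $r/4$ of $y_{ij}$. The mean of these labels is within $r/2$ of $a$, and $a$ is kept by (F2).

For $\nu\ge2$ move $a$ towards the ray by the least amount that gives a point $y$ with $|\beta|\le(\nu-2)r/4$. This amount is at most $r/2$. Use the admissible test with all $y_i=y$, $v=\theta$ and depth $0$. It gives traps of the four neighbors that lie in $P_{\nu-1}$, so they are kept. Their mean is within $3r/4$ of $a$, and $a$ is kept.

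Finally, $2S-\Lambda-h_0\ge S$, and $P_{h_0}$ contains the disc of radius $h_0r/8$ about $o$. ∎

## Growth of the discs over the vision field

***Lemma* 5.** *Let $\sigma\ge0$ and $h_0+\sigma^2\le H$. Suppose that all pixels within $\sigma+1$ of $t^*$ lie outside $Z$ and have height at least $h_0$. Then these pixels satisfy*

$$h_t\ge h_0+\sigma^2-\|t-t^*\|^2.\qquad(12)$$

Proof. We first show that a pixel $t\notin Z$ whose neighbors have height at least $h_0$ satisfies

$$h_t\ge\min\Big\{H,\ 1+\tfrac14\textstyle\sum_ih_{t_i}\Big\}.\qquad(13)$$

Put $s_i=h_{t_i}r/8\ge4W^2/r$, and let $\bar s$ be the mean of these radii. Take a trap $a=o+\tau u$ of $t$, where $u$ is a unit vector and $0\le\tau\le\bar s+r/4$. Use the test of depth $0$ with $v\perp u$ and

$$y_i=o+\min\Big\{1,\frac\tau{\bar s-r/2}\Big\}\,(s_i-r/2)\,u.$$

We have

$$\|y_{ij}-o\|^2\le(s_i-r/2)^2+W^2\le(s_i-r/4)^2.$$

So the test is admissible, and the trap that it gives in $t_i$ lies within $s_i$ of $o$ and is kept. The mean of the $y_i$ is within $3r/4$ of $a$. The mean of the four traps is therefore within $r$ of $a$, and $a$ is kept by (F2). Thus $t$ keeps all its traps within $\bar s+r/4$ of $o$. Rounding this radius down to a multiple of $r/8$ gives (13).

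Denote the right side of (12) by $f_t$. It satisfies $f_t=1+\frac14\sum_if_{t_i}$. Suppose that the minimum of $h_t-f_t$ over the given disc is negative, and take a rightmost pixel $t$ where it is attained. Then $f_t>h_0$, so the neighbors of $t$ belong to the disc. Also $h_t<H$. By (13), $h_t-f_t$ is at least the mean of $h-f$ over the neighbors. This is impossible, because no neighbor has a smaller value and the right neighbor has a greater one. ∎

**Proof of theorem 1.** Suppose that (i) fails, so some $t_0\notin Z$ keeps a label of length at least $R$. Put $\rho=\Lambda^{66}$ and $D=3\rho^2$.

*Leaving $Z$.* We find a pixel $t^*$ at distance at least $D$ from $Z$ that keeps a label $b$ with $\|b\|\ge r(\rho+1)^{13}$. If $t_0$ is that far from $Z$, take $t^*=t_0$.

Otherwise assume by symmetry that $t_0$ lies to the right of $Z$. Put $t^*=t_0+(D,0)$ and $N=D^2$. Every lattice walk of length $N$ from $t_0$ to $t^*$ has a cyclic rearrangement of its steps that stays strictly to the right of $t_0$ after the start. To obtain it, begin at the last minimum of the first coordinate.

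By (10) there are at least $c\,4^N/N^2$ walks of this kind. Since $D+N+1<w/2$, their reversals satisfy the condition of lemma 3. So $t^*$ keeps a label $b$ with

$$\|b\|\ge cR/N^2-Ne\ge cr\Lambda^{872}\ge r(\rho+1)^{13}.$$

Define the heights with $\theta=b/\|b\|$.

*Spreading.* Call a pixel a ***center*** if all pixels within $\rho+1$ of it have height at least $h_0$. By lemma 4 with $S=\rho+1$, the pixel $t^*$ is a center. Let $T'$ be the set of pixels whose distance from $Z$ in the maximum norm is at least $2\rho$. This set is connected and contains $t^*$.

Let $t\in T'$ be a center. By lemma 5 with $\sigma=\rho$, every pixel $u$ within $\rho-1$ of $t$ has height at least $\rho$. By lemma 2(a), $u$ has a trap within $e/2$ of $o+2r\Lambda^{65}\theta$. This trap is within $\rho r/8$ of $o$, so it is kept. Hence lemma 4 applies to each such $u$ with $S=\Lambda^5$.

It follows that all pixels within $\rho+2$ of $t$ have height at least $h_0$. The neighbors of $t$ are therefore centers. By connectedness, all pixels of $T'$ are centers.

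*Filling the search disc.* Let $t$ be at distance at least $2\sqrt l$ from $Z$. Put $\sigma=\sqrt{H-h_0}\le\sqrt{2l}$. All pixels within $\sigma+1$ of $t$ belong to $T'$, so lemma 5 gives $h_t=H$. Thus $t$ keeps all its traps of norm at most $l-2\xi-2r$. By lemma 2(a), every point of the disc $\|x\|\le l$ is within $2\xi+2r+e\le R$ of such a trap. This is (ii). ∎

## An example with eleven altered pixels

***Theorem* 2.** *Assume (4). There are two alterations of the data in eleven pixels of a $4\times4$ square $Z$, both independent of $J$, for which the following holds with probability tending to 1 as $n\to\infty$.*

*(a) After the first alteration all optimal labelings are zero outside four pixels of $Z$, and every reduction satisfies (ii).*

*(b) After the second alteration the zero labeling is the only optimal one, and every LP-verified reduction satisfies (ii).*

Part (a) needs several optimal labelings, because the constant map onto a unique optimal labeling satisfies (3). Part (b) shows that for LP-verified methods ties are unnecessary.

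Proof. Let $u_1,\dots,u_4$ be the inner pixels of $Z$ in cyclic order. They have eight other neighbors. One of these, a neighbor $u'$ of $u_3$, is left unaltered. Put $\kappa=2\lambda l^2$ and

$$x_1=(l,0),\quad x_2=(l,l),\quad x_3=(0,l),\quad x_4=(-l,l),\qquad(\beta_1,\dots,\beta_4)=(\varepsilon,\,1,\,1.6,\,\varepsilon).$$

In the four inner pixels and their seven remaining neighbors set $q_t(0)=0$. Set $q_{u_i}(x_i)=4\lambda\|x_i\|^2-\kappa\beta_i$, and give all other labels of the eleven pixels the quality $-9\lambda l^2$. We take $\varepsilon=0$ for (a) and $\varepsilon=0.1$ for (b).

Replacing a label by $0$ increases the smoothness penalty by at most $8\lambda l^2$. So the labels of quality $-9\lambda l^2$ in the altered pixels occur in no optimal labeling and in no optimal relaxed labeling. We disregard them.

Let $y_i=1$ if $u_i$ has the label $x_i$, and $y_i=0$ otherwise. Expanding the squares gives $Q=\kappa P(y)+Q'$, where

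$$P(y)=-\varepsilon y_1-y_2-1.1y_3-\varepsilon y_4+y_1y_2+y_2y_3+y_3y_4-y_4y_1.\qquad(14)$$

Here $Q'$ consists of the term of the pair $\{u_3,u'\}$ and of all terms not involving the inner pixels. All terms of $Q'$ are nonpositive.

For $y_3=1$ we have $P\le-1.1+y_1y_2+(1-y_1)y_4\le-0.1$. For $y_3=0$ we have $P=-\varepsilon(y_1+y_4)-y_2(1-y_1)-y_1y_4\le0$. So the zero labeling is optimal. Every optimal labeling has $Q'=0$ and hence vanishes outside the inner pixels. For $\varepsilon>0$ it vanishes everywhere.

We show that $u_3$ keeps $x_3$ in both cases.

In (a) the vectors $y=(1,1,0,0)$ and $y=(0,0,0,1)$ give optimal labelings, so $x_2$ and $x_4$ are kept. Against the neighboring labels $x_2,x_4,0,0$ the label $x_3$ is better than $0$ by $0.4\kappa$. It is kept by lemma 1.

In (b) give weight $1/2$ to both values of each $y_i$. Couple them as equal on the three positive products of (14) and as opposite on the negative one. Give all other pixels the label $0$. This relaxed labeling has quality $\kappa(3-\sum_i\beta_i)/2=0.1\kappa>0$.

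A relaxed labeling with no weight on $x_3$ in $u_3$ has quality at most $0$, because the weight of $y_1=y_2=1$ does not exceed that of $y_2=1$. Hence an optimal relaxed labeling gives positive weight to $x_3$. An LP-verified step cannot move any label used by this relaxed labeling, so $x_3$ is kept.

All pixels keep $0$. By lemma 1 and (9), $u'$ keeps a label within $e$ of $x_3/4$. Its neighbor outside $Z$ then keeps a label of length at least $l/16-2e\ge R$. So (i) fails, and theorem 1 gives (ii). ∎

## Weak smoothing and smoothing by absolute values

The next theorem shows that the exponent 4 cannot be increased, and that the two penalties of [3] behave in opposite ways.

***Theorem* 3.** *(a) Let $w\ge10l$ and $\lambda>0$. In problem (1), dead-end elimination determines any given unaltered pixel with probability at least $1-144\lambda l^4$.*

*(b) Replace $\|k_t-k_{t'}\|^2$ in (1) by $\|k_t-k_{t'}\|_1$. Let $\lambda\le1$ and $w\ge(10l)^4$. With probability tending to 1 as $n\to\infty$, for every alteration in a square $Z$ of side at most $w/2$, one two-layer auxiliary problem with termwise inequalities determines all pixels outside $Z$.*

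Proof. Put $m_t=\min_{x\in L\setminus\{0\}}c_t(x)$. This number is almost surely positive, and $P(m_t\le z)\le18l^2z$.

(a) If $m_t>8\lambda l^2$, then replacing any nonzero label of $t$ by $0$ increases the quality, whatever the neighbors are. The stated probability follows.

(b) Put $a_t=m_t/2l$, so that $c_t(x)\ge a_t\|x\|_1$. With probability at least $1/2$ we have $a_t\ge1/(72l^3)$. These events are independent for pixels spaced $3l$ apart in a row or column.

A run of $\lfloor w/2\rfloor$ consecutive pixels contains at least $w/7l$ pixels with this spacing. By Hoeffding's inequality the event holds for at least a third of them, except with probability $\exp(-cw/l)$. So with probability tending to 1 every such run satisfies $\sum a_t\ge w/(1512\,l^4)\ge6\lambda$.

Let $p$ set all labels outside $Z$ to $0$. Put $z_t=\|k_t\|_1$ outside $Z$ and $z_t=0$ inside. We bound from below the gain of each term under $p$. A data term gains at least $a_tz_t$.

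In a row or column that meets $Z$, take the path $t_0,\dots,t_{m+1}$ whose ends lie in $Z$ and whose other pixels are all those outside $Z$. Define $\varphi_0=1$ and

$$\varphi_j=\varphi_{j-1}-\frac{2a_{t_j}}{a_{t_1}+\dots+a_{t_m}},\qquad j=1,\dots,m.$$

Then $|\varphi_j|\le1$ and $\varphi_m=-1$. By the triangle inequality, the pair $\{t_j,t_{j+1}\}$ gains at least $\lambda\varphi_j(z_{t_j}-z_{t_{j+1}})$. These bounds add up along the path to at least $-\frac13\sum_ja_{t_j}z_{t_j}$. Pairs on no such path gain at least $0$.

Each pixel outside $Z$ lies on at most two paths. So the sum of all the bounds is $\sum_{t\notin Z}b_t\|k_t\|_1$ with $b_t\ge a_t/3>0$.

Each bound is a sum of functions of single coordinates, and the bounds for pairs hold in each coordinate separately. Take the negatives of the bounds as the terms of the auxiliary problem. They are supermodular in every ordering. Outside $Z$ make $0$ the highest label in both layers. The lowest optimal labeling is then $0$ outside $Z$ and the lowest label inside. Taking the maximum with it is the map $p$, and the bounds above are the required termwise inequalities. ∎

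## Conclusion

For two-dimensional shifts with the quadratic penalty, the limit of the sufficient condition of [3] does not come from the choice of orderings or from the cost of computation. Take $\lambda=l^{-\alpha}$ and $w\ge10l$ polynomial in $l$, in the example of theorem 2(a). For $\alpha>4$ a test on single pixels already determines almost all pixels. For $0<\alpha<4$ no reduction determines more than a vanishing fraction. A method that does better must use something other than strictly improving pixelwise substitutions, for instance substitutions that depend on the labels of other pixels.

The results are asymptotic, and the constant $A$ is far too large to give numerical predictions for real images. Statement (ii) concerns the location of the shift, and many individual labels may still be removed. Weights $\lambda>1/256$, noisy images and correlated textures are not treated. It also remains open whether the logarithmic factor in (4) can be replaced by a constant if (ii) is required only for most pixels.

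1. *Ishikawa H.* Exact optimization for Markov random fields with convex priors // IEEE Trans. on PAMI. – 2003. – **25**(10). – P. 1333–1336.
2. *Kovtun I.* Partial optimal labeling search for a NP-hard subclass of (max, +) problems // DAGM-Symposium. – 2003. – P. 402–409.
3. *Kovtun I.* Sufficient condition for partial optimality for (max, +)-labeling problems and its usage // Control Systems and Computers. – 2011. – N 2.
4. *Shekhovtsov A.* Maximum persistency in energy minimization // CVPR. – 2014. – Extended version: arXiv:1404.3653.
5. *Desmet J., De Maeyer M., Hazes B., Lasters I.* The dead-end elimination theorem and its use in protein side-chain positioning // Nature. – 1992. – **356**. – P. 539–542.
6. *Kohli P., Shekhovtsov A., Rother C., Kolmogorov V., Torr P.* On partial optimality in multi-label MRFs // ICML. – 2008.
7. *Swoboda P., Shekhovtsov A., Kappes J.H., Schnörr C., Savchynskyy B.* Partial optimality by pruning for MAP-inference with general graphical models // IEEE Trans. on PAMI. – 2016. – arXiv:1410.6641.
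8. *Shekhovtsov A., Swoboda P., Savchynskyy B.* Maximum persistency via iterative relaxed inference with graphical models // CVPR. – 2015. – Extended version: arXiv:1508.07902.
9. *Shekhovtsov A., Hlaváč V.* On partial optimality by auxiliary submodular problems. – 2011. – arXiv:1109.1149.
10. *Basu K., Weibull J.W.* Strategy subsets closed under rational behavior // Economics Letters. – 1991. – **36**. – P. 141–146.
11. *Aizenman M., Lebowitz J.L.* Metastability effects in bootstrap percolation // J. Phys. A. – 1988. – **21**. – P. 3801–3813.
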